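# Sampling from a Strategic Labeler: Tight Derandomization in the Human-AI Substitution Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that cope with noise save labels by sampling at random. We ask how much of this saving survives in the Human-AI Substitution game of Yan & Zhang (2024). There the labeler is paid per label, never lies, and may abstain as long as the learning outcome stays attainable. We prove that only a polynomial saving survives, for every task and under every assumption on the labels. If a randomized learner pays such a labeler for $q$ labels, then a *deterministic* learner solves the task with $O(q^3)$ labels from a willing labeler. For binary labels on $n$ points, the bound is $O(q^2\log^2 n)$, and it is $O(q\log^2 n)$ if the task also has a constant margin. The exponents 3 and 2 are optimal, and we determine the trade-off between them up to logarithmic factors. We also extend the result to approximate and agnostic learning. Finally, we show that the labeler's adaptivity is essential: with multi-class labels, a labeler who fixes her abstentions in advance can be exponentially cheaper to learn from.

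## 1 Introduction

A labeler who is paid per label has a reason to keep the learner uninformed. Yan & Zhang (2024) model this conflict as a game in which the labeler may decline queries, provided that the target remains identifiable. For deterministic learners and realizable labels, they show that abstention can raise the cost exponentially, and they give a near-optimal algorithm. They leave richer settings, notably agnostic learning, open.

In those settings, label efficiency comes from randomness. To decide which of two classifiers is substantially more accurate, a deterministic learner must inspect a constant fraction of the pool, whereas a few random labels suffice. Any theory of strategic labeling beyond the realizable case must therefore answer the following question.

*Can a learner still benefit from sampling when the labeler chooses which samples to label?*

**Phenomenon:** The learner seems well protected. Its coins are private, all labels are truthful, and abstentions are free and can be informative. The labeler cannot change the labeling during the game, or withhold anything indispensable. We show that she can nevertheless remove every superpolynomial advantage of randomness.

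### 1.1 The game beyond realizability

**Setup of the Learning Game:**

- A *task* consists of a pool $\mathcal X$ of $n\ge2$ points, a finite label set $\mathcal Y$, a family $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ of possible labelings, and a nonconstant function $f$ on $\mathcal F$.
- The labeler holds some $y\in\mathcal F$, and the learner wants $f(y)$.
- The learner adaptively queries distinct points. The reply to $x$ is either $y(x)$, which costs 1, or the abstention $\perp$, which is free.
- A set $A\subseteq\mathcal X$ is *safe* for $y$ if every $z\in\mathcal F$ that agrees with $y$ outside $A$ has $f(z)=f(y)$. A labeler is *legal* if her abstention set is always safe. She is *willing* if she never abstains.

Subsets of safe sets are safe. When $\mathcal F$ is a hypothesis class and $f$ is the identity, this is the game of Yan & Zhang, and legality is their identifiability contract. Other choices give learning with label noise, model selection and property testing.

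**Selling the Noise:** The following example motivates our results. Distances are Hamming distances.

**Proposition 1.1.** *Let $\mathcal H$ contain at least two hypotheses, with all pairwise distances above $2k$. Let $\mathcal F$ consist of the labelings within distance $k$ of $\mathcal H$, and let $f$ return the nearest hypothesis. A learner that succeeds with probability $2/3$ against every legal labeler needs a budget of at least $(k+1)/3$ labels.*

For the two constant classifiers with 1% noise, one random label from a willing labeler suffices, while a strategic labeler forces a budget of $n/300$. Our main theorem shows that a loss of this kind occurs in every task where sampling helps substantially. The proposition is proved in Appendix A.

## 2 The Randomized Learning Game

### 2.1 Complexity measures

A randomized learner is a distribution over deterministic querying rules. It has *budget* $q$ if it halts once it has received $q$ labels. We take its rules to be defined on all reply sequences, including illegal ones. The labeler may randomize. She knows $y$, the learner's algorithm and the queries so far, but not the learner's coins.

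**Definition 2.1.** $R^\perp(f)$ is the least budget of a randomized learner that outputs $f(y)$ with probability at least $2/3$, for every $y\in\mathcal F$ and every legal labeler. $D(f)$ is the least worst-case number of labels with which a deterministic learner computes $f$ from the willing labeler.

**Remark:** Using expected payment instead of a budget changes $R^\perp$ by at most a constant factor. Truncate the learner at ten times its worst-case expected payment, repeat it a constant number of times while reusing recorded replies, and take the majority. Conditioned on the past, each repetition faces a legal labeler.

### 2.2 Main result

**Theorem 2.2.** *For every task, with $q=R^\perp(f)$ and $K=\lceil 1+q\ln(n|\mathcal Y|+1)\rceil$:*

1. $D(f)\le 200\,q^3$.
2. $D(f)\le\lceil 40\,q\log_2 n\rceil\,K$.
3. *If the task has margin $\gamma>0$, meaning that labelings with different answers are at distance at least $\gamma n$, then $D(f)\le\lceil 14\gamma^{-1}\log_2 n\rceil\,K$.*

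Thus a strategic labeler can always extract $\Omega(D(f)^{1/3})$ payments. With binary labels she can extract $\Omega(\sqrt{D(f)}/\log n)$. With binary labels and constant margin, which covers all property testing at constant distance, she can extract $\Omega(D(f)/\log^2n)$.

**Remark:** A union bound over labelings gives $D(f)=O(q\log|\mathcal F|)$. This is vacuous when $\mathcal F$ has size $2^{\Omega(n)}$, as it does under a constant noise rate. Theorem 2.2 has no dependence on $|\mathcal F|$.

## 3 Proxy Labeler Algorithm Analysis

Fix a randomized learner $\mathcal A$ with budget $q\ge1$. Our deterministic algorithms buy some labels and use them to play the labeler's role against $\mathcal A$. They must abstain on every point they have not bought, without knowing whether this is legal. We show that it suffices to abstain on each individual point rarely. All proofs for this section are in Appendix B.

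### 3.1 Rare abstentions are legal

**Definition 3.1.** Let $\rho$ be a labeling of part of the pool. A *proxy* for $\rho$ is a possibly randomized and adaptive reply rule that answers each query $x$ with $\perp$ or, if $\rho(x)$ is defined, with $\rho(x)$. The proxy is *$\delta$-thin* if, for every $x$, the probability that $\mathcal A$ queries $x$ and receives $\perp$ is at most $\delta$.

**Lemma 3.2.** *Suppose that $\mathcal A$ succeeds with probability $2/3$ against all legal labelers, and that $\rho$ has a $\delta$-thin proxy. If $\delta\le 1/(20q)$, or if the task has margin $\gamma$ and $\delta\le\gamma/7$, then $f$ is constant on the labelings in $\mathcal F$ consistent with $\rho$.*

It remains to build thin proxies cheaply. This problem involves only $\mathcal A$, and not the task. We give two solutions.

### 3.2 Building a proxy by committee selection

Call the part of a run after the $(t-1)$st label, up to and including the $t$th, *phase $t$*. Given the learner's coins and the history before phase $t$, list the points it would query if every further reply were $\perp$. Append the other points in a fixed order. This is the *phase-$t$ ranking*.

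We treat the outcomes of the coins as voters with these rankings, and use a theorem from social choice.

**Theorem 3.3** (Jiang et al., 2020; constant from Charikar et al., 2025, Theorem 2). *For every distribution over linear orders of a finite set $\mathcal X$ and every integer $m\ge1$, there is a nonempty $W\subseteq\mathcal X$ with $|W|\le m$ such that each $x\notin W$ precedes all of $W$ with probability at most $10/m$.*

The cited statement concerns finite electorates. It extends to distributions by rational approximation, since there are finitely many sets $W$.

> **Algorithm 1: Committee proxy**
>
> For $t=1,\dots,q$:
> 1. Compute the distribution of the phase-$t$ ranking when, in each phase $s<t$, exactly the queries in $W_s$ are labeled.
> 2. Choose $W_t$ by Theorem 3.3 with $m=\lceil10q/\delta\rceil$, and buy its labels.
>
> Return the proxy that labels exactly the queries in $W_t$ during phase $t$.

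**Lemma 3.4.** *Algorithm 1 buys at most $q\lceil10q/\delta\rceil$ labels and returns a $\delta$-thin proxy.*

### 3.3 Building a proxy by reweighting

With short labels, the learner receives little information, so a purchased label can be used many times. For a deterministic rule $r$ in the support of $\mathcal A$, let $\mathcal S_r$ be the family of its final abstention sets over all reply sequences. For weights $u$ on $\mathcal X$, write $u(A)=\sum_{x\in A}u(x)$ and define

$$\Phi(W,u)=\mathbb E_r\sum_{A\in\mathcal S_r:\;A\cap W=\emptyset}e^{u(A)}.$$

> **Algorithm 2: Reweighting proxy**
>
> Set $K=\lceil 1+q\ln(n|\mathcal Y|+1)\rceil$ and $T=\lceil2\delta^{-1}\log_2n\rceil$. If $TK\ge n$, buy all labels and return the proxy that never abstains.
>
> Otherwise set $W=\emptyset$ and $u\equiv1/n$. For $t=1,\dots,T$:
> 1. Let $P_t$ be the proxy that labels exactly the queries in the current $W$. Let $p_t(x)$ be the probability that $\mathcal A$ queries $x$ and $P_t$ abstains.
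> 2. Set $v(x)=u(x)p_t(x)$.
> 3. Find $B$ with $|B|\le K$ and $\Phi(W\cup B,u+v)\le\Phi(W,u)$.
> 4. Buy the labels of $B$, and set $W\leftarrow W\cup B$ and $u\leftarrow u+v$.
>
> Return the proxy that draws $t$ uniformly at the start and then plays $P_t$.

**Lemma 3.5.** *The set $B$ always exists. Algorithm 2 buys at most $TK$ labels and returns a $\delta$-thin proxy.*

**Proof of Theorem 2.2.** Take an optimal learner $\mathcal A$. For parts 1 and 2, run Algorithms 1 and 2 respectively with $\delta=1/(20q)$. For part 3, run Algorithm 2 with $\delta=\gamma/7$. By Lemma 3.2, the purchased labels determine $f(y)$. Lemmas 3.4 and 3.5 bound their number. ∎

## 4 Optimality of the Exponents

Neither exponent can be lowered, and the length of a label governs the transition between them. The constructions are in Appendix C.

**Proposition 4.1.** *For every integer $q\ge1$, there is a task with binary labels, $n=2q^2$, $R^\perp(f)\le12q$ and $D(f)\ge q^2$.*

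**Theorem 4.2.** *For every integer $q$ and power of two $a$ with $2\le a\le q$, there is a task with labels of $O(a\log^3q)$ bits, $n\le3q^2a$, $R^\perp(f)\le66q$ and $D(f)\ge q^2a$.*

Taking $a>q/2$ shows that the cubic bound is tight up to a constant factor. More generally, with $\lambda$-bit labels and payment $O(q)$, the largest possible deterministic complexity is

$$q^2\min\{q,\lambda\},$$

up to factors polylogarithmic in $n$.

## 5 Extensions to Other Learning Settings

Proofs for this section are in Appendix D.

### 5.1 Approximate and agnostic learning

Thin proxies also apply when there is no unique answer. Let $\mathcal O$ be a finite set of outputs and $\ell:\mathcal F\times\mathcal O\to[0,1]$ a loss. For agnostic learning, take $\mathcal F=\mathcal Y^{\mathcal X}$ and $\mathcal O=\mathcal H$, and let $\ell$ be the excess error rate on the pool.

The loss *certified* by a partial labeling $\rho$ is

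$$V(\rho)=\min_\pi\ \max_{z\in\mathcal F\text{ consistent with }\rho}\ \mathbb E_{o\sim\pi}\,\ell(z,o),$$

where $\pi$ ranges over distributions on $\mathcal O$. Here a labeler is legal if her abstention set $A$ always satisfies $V(y|_{\mathcal X\setminus A})\le2\epsilon$, for a given $\epsilon\in(0,1]$.

**Theorem 5.1.** *Suppose that a learner with budget $q\ge1$ has, for every $y$, expected loss at most $\epsilon$ against the willing labeler and at most $\beta$ against every legal labeler. Then a deterministic algorithm buys*

$$O\big(\epsilon^{-2}q^2\min\{q,\ \log n\cdot\log(n|\mathcal Y|)\}\big)$$

*labels from the willing labeler and always obtains $\rho$ with $V(\rho)\le\beta+\epsilon$.*

### 5.2 Non-adaptive labeling

A *non-adaptive* labeler chooses a safe set before the game and abstains exactly on that set. These labelers correspond to the labeling oracles of Yan & Zhang. Against a deterministic learner they lose nothing, since its queries can be foreseen. Against a randomized learner they can lose exponentially.

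**Theorem 5.2.** *For infinitely many $n$, there is a task with $|\mathcal Y|\le n$ that can be solved with probability $2/3$ and budget $O(\log n\log\log n)$ against all non-adaptive labelers, although $D(f)=n^{\Omega(1)}$ and $R^\perp(f)=n^{\Omega(1)}$.*

### 5.3 Deterministic learners facing abstention

Let $D^\perp(f)$ be the optimal worst-case payment of a deterministic learner against legal labelers. If $\mathcal F=\mathcal Y^{\mathcal X}$, a learner may replace each $\perp$ by an arbitrary label without changing the answer. Then $R^\perp(f)\le D^\perp(f)=D(f)$, and Theorem 2.2 makes all three measures polynomially equivalent. In general, however, $D$ cannot be replaced by $D^\perp$ in that theorem.

**Proposition 5.3.** *There are tasks with binary labels, $R^\perp(f)=1$ and $D^\perp(f)=\Omega(n)$.*

## 6 Related Works

**Abstaining Labeler:** The closest work is Yan & Zhang (2024), to whom the game and its contract are due. Their minimax analysis concerns deterministic learners, and they treat noise that can be removed by repeating a query. Angluin et al. (1997) study malicious omissions in membership queries. Kalemaj et al. (2023) and Kelman et al. (2024) separate online from offline erasures in property testing. Their adversaries have numerical erasure budgets, and the online adversary cannot erase the current query. Our labeler can, and is limited only by the contract.

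**Derandomizing Query Algorithms:** For total Boolean functions, Nisan (1991) bounded deterministic query complexity by the cube of randomized complexity. Kothari (2026) lowered the exponent to 2.943, and Ambainis et al. (2017) showed that it is at least 2. Under a general promise on the input, no such relation holds. Polynomial relations are known for particular kinds of promise (Ben-David, 2014; Huffstutler et al., 2026). Theorem 2.2 allows every promise and instead requires robustness to abstention, so it does not improve the exponent for ordinary randomized algorithms. Closest in spirit is the theorem of Ben-David et al. (1994) that randomized online algorithms that are competitive against adaptive adversaries can be made deterministic at a quadratic loss.

**Techniques:** The weights in Lemma B.1 are the standard fractional certificates of query complexity (see Aaronson, 2008). Algorithm 2 combines iterative reweighting (Clarkson, 1995), a potential of the kind used for online set cover (Alon et al., 2009), and compression-style counting (Littlestone & Warmuth, 1986). Proposition 4.1 borrows the column layout used by Ambainis et al. (2017). The increasing subsequences in Theorem 4.2 echo Yan & Zhang's analysis of EPI-CAL. The tournaments in Theorem 5.2 play a role similar to that in bounded time-stamping (Israeli & Li, 1993).

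## 7 Discussion

A contract that keeps the answer attainable does not keep sampling useful. We have shown this for every task, and determined how large the remaining benefit of randomness can be.

**Limitations/Future Work:** Our bounds are worst-case over labelings and legal labelers, and we make no claim of computational efficiency. They bound the payment from below, and do not provide an optimal randomized learner for each task. We do not know whether the logarithms in Theorem 2.2 are needed, or whether Theorem 5.2 holds with binary labels.

**Societal/Broader Impact:** The results also apply to audits in which records cannot be forged but can be withheld. A cheap spot check needs a stronger obligation than leaving enough evidence available, such as a duty to answer the requests actually drawn.

## A Proofs for Section 1

**Proof of Proposition 1.1.** Let $h,h'$ be a closest pair in $\mathcal H$, at distance $\Delta$. Split their disagreement set into $U$ and $A$ with $|U|=2k+1$.

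For $S\subseteq U$, let $y_S$ equal $h'$ on $S$ and $h$ on $U\setminus S$. Outside $U$, let it equal $h$ if $|S|\le k$ and $h'$ otherwise. Then $y_S\in\mathcal F$, with $f(y_S)=h$ in the first case and $f(y_S)=h'$ in the second.

If $z\in\mathcal F$ agrees with $y_S$ outside $A$, then $f(z)$ and $f(y_S)$ are at distance at most $2k+|A|=\Delta-1$, so they are equal. Hence $A$ is safe for every $y_S$.

Fix $S$ of size $k$, and let the labeler abstain exactly on $A$. For each of the $k+1$ points $x\in U\setminus S$, her replies under $y_S$ and $y_{S\cup\{x\}}$ differ only at $x$, while the correct answers differ. So under $y_S$ the learner buys each such $x$ with probability at least $1/3$. ∎

## B Proofs for Section 3

For $y\in\mathcal F$, let $w_y(x)$ be the probability that $\mathcal A$ queries $x$ against the willing labeler holding $y$. Let $\pi_y$ be its output distribution in that run.

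**Lemma B.1.**

1. *If $z\in\mathcal F$ agrees with $y$ outside $A$, then $\pi_y$ and $\pi_z$ have total variation distance at most $w_y(A)$.*
2. *The final abstention set $A$ of a $\delta$-thin proxy satisfies $\mathbb E\,w_y(A)\le q\delta$.*

*Proof.* With the same coins, the runs on $y$ and $z$ coincide unless the run on $y$ queries a point of $A$. This gives part 1. The willing labeler labels every query, so $w_y(\mathcal X)\le q$. Hence $\mathbb E\,w_y(A)=\sum_xw_y(x)\Pr[x\in A]\le q\delta$. ∎

**Proof of Lemma 3.2.** Let $y\in\mathcal F$ be consistent with $\rho$, and let $A$ be the proxy's final abstention set.

If $A$ is unsafe for $y$, then some $z$ with $f(z)\ne f(y)$ agrees with $y$ outside $A$. By correctness, $\pi_y$ and $\pi_z$ have total variation distance at least $1/3$, so $w_y(A)\ge1/3$. For $\delta\le1/(20q)$, Markov's inequality gives

$$\Pr[A\text{ is unsafe for }y]\le3q\delta\le3/20.$$

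Under the margin assumption, an unsafe set has at least $\gamma n$ points and $\mathbb E|A|\le\delta n$. The same probability is then at most $1/7<3/20$.

Consider the labeler who holds $y$ and copies the proxy until an abstention would make her abstention set unsafe. She labels that query and all later ones. She is legal, and her run coincides with the proxy's whenever $A$ is safe. Therefore $\mathcal A$ outputs $f(y)$ against the proxy with probability at least $2/3-3/20>1/2$.

The output distribution against the proxy does not depend on $y$, and at most one value has probability above $1/2$. ∎

**Proof of Lemma 3.4.** The distribution of the phase-$t$ ranking depends only on $W_1,\dots,W_{t-1}$ and their labels, so the algorithm is well defined.

Phase $t$ ends at the first query in $W_t$, if there is one. So if the proxy abstains on $x$ in that phase, then $x\notin W_t$ and $x$ precedes all of $W_t$ in the phase-$t$ ranking. This has probability at most $10/m\le\delta/q$. There are at most $q$ phases, and a union bound finishes the proof. ∎

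**Proof of Lemma 3.5.** Assume $TK<n$, since the other case is immediate.

*Initial potential.* A run of $r$ is determined by its sequence of at most $q$ labeled examples: replay $r$ and abstain on every other query. Thus $|\mathcal S_r|\le(n|\mathcal Y|+1)^q$. Initially $u(A)\le1$ for every $A$, so $\Phi\le e^K$.

*One round.* Suppose $\Phi(W,u)\le e^K$. Let $A_r$ be the abstention set when $r$ plays against $P_t$. It belongs to $\mathcal S_r$ and is disjoint from $W$. By Jensen's inequality,

$$v(\mathcal X)=\mathbb E_r\,u(A_r)\le\ln\mathbb E_r\,e^{u(A_r)}\le\ln\Phi(W,u)\le K.\tag{1}$$

If $v(\mathcal X)=0$, take $B=\emptyset$. Otherwise, let $B$ consist of $K$ independent draws from $v/v(\mathcal X)$. For every set $A$, (1) gives

$$\Pr[A\cap B=\emptyset]=\Big(1-\frac{v(A)}{v(\mathcal X)}\Big)^K\le e^{-v(A)}.$$

Applying this to each term of the potential yields $\mathbb E_B\,\Phi(W\cup B,u+v)\le\Phi(W,u)$. So a suitable $B$ exists and can be found by enumeration. The bound $\Phi\le e^K$ persists whatever the labels of $B$ are, because $\Phi$ does not depend on them.

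*Thinness.* By (1), the final weights sum to at most $1+TK\le n$. Since $1+p\ge2^p$ on $[0,1]$, every $x$ satisfies

$$n\ge u(x)=\frac1n\prod_{t=1}^T\big(1+p_t(x)\big)\ge\frac1n\,2^{\sum_tp_t(x)}.$$

The returned proxy therefore abstains on $x$ with probability $\frac1T\sum_tp_t(x)\le\frac{2\log_2n}{T}\le\delta$. ∎

## C Proofs for Section 4

In both constructions, we give a learner that is always correct and has expected payment at most some integer $c$ against every legal labeler. Stopping it after $3c$ labels gives $R^\perp(f)\le3c$, by Markov's inequality.

**Proof of Proposition 4.1.** Arrange the pool in $q$ columns of $2q$ points, with labels in $\{0,1\}$. Call a column *heavy* if it has more than $q$ ones. Let $\mathcal F$ consist of the labelings with at most one heavy column. Let $f=1$ if some column is all ones, and $f=0$ otherwise.

*Deterministic complexity.* Answer 1 to the first $q$ queries in each column, and 0 to later ones. After fewer than $q^2$ queries, some column has received only ones. Completing the pool with zeros gives $f=0$. Completing that column with ones and the rest with zeros gives $f=1$. Both completions lie in $\mathcal F$.

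*Randomized learner.* Scan each column in uniformly random order until the first 0 or $\perp$. Output 1 exactly when some column is labeled entirely with ones.

Changing any point of an all-ones column gives a labeling in $\mathcal F$ with $f=0$. A legal labeler therefore cannot abstain in such a column, and the learner is correct.

In a column that is not heavy, the payment is at most the position of the first true zero in the scan, whose expectation is at most 2. The heavy column costs at most $2q$. The expected payment is at most $4q$. ∎

**Proof of Theorem 4.2.** Set $M=a^2$, $\mu=\log_2M$, $b=\mu a$ and $g=\lceil q/a\rceil+1\le3q/a$.

*The task.* The pool has $gq$ rows, each a copy of the field $\mathbb F_M$, so $n\le3q^2a$. A labeling is specified by:

- a ranking of each row by $0,\dots,M-1$;
- a choice of $q$ special rows;
- one bit for each special row.

The answer $f$ is the parity of these bits. The point of rank $M-1$ in a special row is called a *key*.

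For each $1\le j\le\mu$, split the ranks of each row into consecutive *blocks* of length $2^j$. Each block has a lower and an upper half. Put $d_j=\lceil2^{j-1}/b\rceil$. For each block, list the points of its lower half in rank order and pad the list with zeros to length $bd_j$. Read it as the coefficients of $b$ polynomials over $\mathbb F_M$ of degree less than $d_j$.

The label of a point $x$ contains:

- its rank;
- for each block whose upper half contains that rank, the values at $x$ of the block's $b$ polynomials;
- if $x$ is a key, its row's bit and the location of the next key in the cyclic order of the special rows.

This takes $O(b\mu^2+\log n)=O(a\log^3q)$ bits. By interpolation, any $d_j$ labels from the upper half of a block reveal which points form its lower half.

*Deterministic complexity.* In each row, assign the ranks $0,1,2,\dots$ in the order in which points are queried. Declare a row not special when its last point is queried. These answers are well defined, because the polynomials in a label depend only on points of lower rank.

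After fewer than $(g-1)qM$ queries, at least $q$ rows are incomplete. We may complete their rankings and make $q$ of them special, with either parity. Hence $D(f)\ge(g-1)qM\ge q^2a$.

*Randomized learner.* Visit the rows in uniformly random order, and scan each in an independent uniformly random order. Skip every point that interpolation has placed in the lower half of a block. On finding a key, follow the pointers to the other keys and output the parity.

Keys are never skipped. They cannot be withheld either, since changing a key's bit changes only that label and flips $f$. So the learner is correct, and stops scanning in the first special row it visits. The expected number of rows scanned is $(gq+1)/(q+1)\le g$.

*Payment in one row.* Call a labeled point *early* if, for some $j$ and some block of length $2^j$, it is among the first $d_j-1$ labeled points of the upper half. The number of early points is at most

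$$\sum_{j=1}^{\mu}\frac M{2^j}(d_j-1)\le\frac{\mu M}{2b}=\frac a2.$$

Suppose $x$ is labeled and not early, and $x'$ comes later in the scan and has lower rank. The smallest block containing both ranks has $x$ in its upper half and $x'$ in its lower half. Once $x$ is labeled, that lower half is known, so $x'$ is skipped. Thus the labeled points that are not early have increasing ranks.

Whatever the labeler does, the row therefore costs at most $a/2+I$, where $I$ is the length of the longest increasing subsequence of ranks in the scanning order. For $t\ge6a$,

$$\Pr[I\ge t]\le\binom Mt\frac1{t!}\le\Big(\frac{ea}t\Big)^{2t}\le4^{-t}.$$

Summing the tail probabilities gives $\mathbb E I\le6a$. The set of rows scanned depends only on the row order, which is independent of the scanning orders. The expected total payment is thus at most $7ag+q\le22q$. ∎

## D Proofs for Section 5

### D.1 Approximate and agnostic learning

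**Proof of Theorem 5.1.** Run whichever of Algorithms 1 and 2 has the smaller bound, with $\delta=\epsilon^2/q$. This buys the stated number of labels and gives $\rho$ with a $\delta$-thin proxy. Fix $y\in\mathcal F$ consistent with $\rho$.

If $z\in\mathcal F$ agrees with $y$ outside a set $A$, then $\pi_z$ has expected loss at most $\epsilon$ on $z$. By Lemma B.1, $\pi_y$ has expected loss at most $\epsilon+w_y(A)$ on $z$. Hence

$$V(y|_{\mathcal X\setminus A})\le\epsilon+w_y(A).$$

The proxy's abstention set $A$ can thus violate the contract only if $w_y(A)>\epsilon$. This has probability at most $q\delta/\epsilon=\epsilon$.

The permitted abstention sets include $\emptyset$ and are closed under taking subsets. As in Lemma 3.2, the proxy therefore coincides with a legal labeler holding $y$, except with probability $\epsilon$. So the learner's output distribution against the proxy has expected loss at most $\beta+\epsilon$ on $y$. This distribution is the same for every consistent $y$, which proves $V(\rho)\le\beta+\epsilon$. ∎

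### D.2 Non-adaptive labeling

**The task.** Erdős (1963) proved that, for every $k$, there is a finite tournament in which every set of at most $k$ vertices is beaten by a single vertex outside it. Fix one for $k=7$. Its number of vertices, $m\ge8$, is an absolute constant.

The pool consists of the $n=m^L$ leaves of a complete $m$-ary tree of height $L$. Identify the children of each internal node with the vertices of the tournament. A leaf has height 0 and counts as lying below itself. A *configuration* consists of:

- a bit at every leaf;
- a state, *on* or *off*, at every non-root node, such that each internal node has a *winner*, meaning an on child that beats all its other on children;
- for each non-root node $v$ of height $j$, a *$v$-flag*, on or off, at every leaf below $v$, with at most $2^j/4$ of these flags differing from the state of $v$.

The label of a leaf is its bit together with its $L$ flags, so $|\mathcal Y|=2^{L+1}\le n$. Each state is the majority of its flags, so the labeling determines the configuration. Let $\mathcal F$ consist of all such labelings.

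The *value* of a leaf is its bit, and the value of an internal node is that of its winner. Let $f$ be the value of the root.

**Lemma D.1.** *Take any configuration, a node $v$ of height $j$, and a set $U$ of fewer than $2^j$ leaves below $v$. We can give $v$ either value while preserving the labels on $U$. The modification affects only bits below $v$ and the states and flags of proper descendants of $v$.*

*Proof.* For $j=0$, the set $U$ is empty, and we set the bit.

For $j\ge1$, call a child of $v$ *heavy* if more than $2^{j-1}/4$ points of $U$ lie below it. There are at most seven heavy children, so some child $c$ that is not heavy beats all of them. By induction, give $c$ the desired value.

Next, turn $c$ on, and turn off every other child that is not heavy. For each of these children, keep its flags on $U$ and set its other flags to its new state. At most $2^{j-1}/4$ of its flags then differ from its state. The result is a configuration in which $c$ is the winner of $v$. ∎

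**Proof of Theorem 5.2.** Lemma D.1 at the root gives $D(f)\ge2^L=n^{\Omega(1)}$. Theorem 2.2 then gives $R^\perp(f)=n^{\Omega(1)}$.

Now fix a non-adaptive labeler with safe set $A$, and let $U=\mathcal X\setminus A$. Consider the path of winners from the root. Each node of height $j$ on this path has at least $2^j$ points of $U$ below it. Otherwise Lemma D.1 would flip its value, and hence $f$, without changing any label in $U$.

The learner descends this path, reusing recorded replies when a point is needed again. Suppose it has reached a node on the path whose children have height $j$. Put $s=2^j$, $t=\lceil C\ln(3mL)\rceil$ and $p=\min\{1,t/s\}$, where $C$ is a large absolute constant.

To test a child $c$, sample each leaf below it independently with probability $p$, and query the sample one point at a time.

- The child *passes* as soon as more than $ps/2$ of the returned $c$-flags are on.
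- It *fails* as soon as more than $ps/2$ are off, or when the sample is exhausted.

A test buys at most $t+1$ labels.

If $c$ is the winner, then $U$ contains at least $3s/4$ on $c$-flags and at most $s/4$ off $c$-flags. If $c$ is off, then $U$ contains at most $s/4$ on $c$-flags. So when $p=1$, the winner passes and every off child fails. When $p<1$, we have $ps=t$. Since $U$ is independent of the sample, Chernoff bounds show that each of these conclusions fails with probability $e^{-\Omega(t)}$.

For large $C$, all the conclusions hold over the $mL$ tests along the path with probability at least $2/3$. In that case, the winner at each step is the unique passing child that beats all other passing children. The learner reaches the final leaf, which lies in $U$, and outputs its bit. It buys at most $mL(t+1)+1=O(\log n\log\log n)$ labels. ∎

### D.3 Deterministic learners facing abstention

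**Proof of Proposition 5.3.** Write labelings as $(c,z)\in\{0,1\}\times\{0,1\}^{6k}$, and let $f(c,z)=c$. The family $\mathcal F$ contains $(c,z)$ in three cases:

- $z$ has odd weight, and $c$ is arbitrary;
- $z$ has even weight at most $2k$, and $c=0$;
- $z$ has even weight at least $4k$, and $c=1$.

The learner first queries $c$, and is done if it receives a label. If the labeler abstains, then $z$ has even weight. No further abstention is then safe, because flipping one bit of $z$ permits either value of $c$. A uniformly random bit of $z$ equals $c$ with probability at least $2/3$. Thus $R^\perp(f)=1$.

Against a deterministic learner, abstain on $c$ and answer 0 to the first $2k$ queries in $z$. These replies are legal for $z=0$, and also for some $z$ of weight $4k$. Hence $D^\perp(f)>2k$. ∎
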